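\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{When Does the Snapshot Diameter Control Regret\\ in a Periodic MDP?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known regret bounds for a periodic Markov decision process (MDP) depend on the diameter $D_{aug}$ of the MDP whose state includes the phase. How $D_{aug}$ relates to the period $N$ and to the largest diameter $D$ of the individual phases has been open. We answer this for lazy MDPs whose transition probabilities change by at most $v$ per step. For $N\ge D$, the worst case of $D_{aug}$ is of order $ND$ when $v\lesssim D^{-3}$, grows as $ND\,e^{\Theta(\sqrt{vD^3})}$ up to $v\approx D^{-2}$, and then jumps to $e^{\Theta(ND\sqrt v)}$. Below the jump, the minimax regret with $S$ states, $A$ actions and a long horizon $T$ is $\sqrt{DM\,SANT}\,e^{\Theta(D\sqrt{vM})}$ up to a logarithmic factor, where $M=\min\{S,D\}$. Above it, regret can stay linear for exponentially long.
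\end{abstract}

\section{Introduction}
In online reinforcement learning (RL), the cost of a mistake depends on how long it takes to undo. For a stationary MDP this time is bounded by the diameter \cite{jaksch}. For an MDP that changes with time, it is customary to freeze the model at each step and to take the largest diameter $D$ of these \emph{snapshots}. When the changes are periodic, an agent can hope to learn the whole cycle and to compete with the truly optimal policy. It must then be in the right state at the right phase, and it is unclear whether $D$ says anything about that task. This paper determines what it says.

Non-stationary RL is usually analysed through variation budgets \cite{ortner,cheung,wei}. The budget of a periodic model grows linearly with time, so these guarantees become linear too. The authors of \cite{cheung} also show that an \emph{estimated} model built from snapshots of diameter one can have a large diameter. For fixed transitions, the authors of \cite{chandra} show how to catch up with another policy when some state has a do-nothing action. Without control, rapid changes are known to make Markov chains exponentially slow or to keep them from merging \cite{avin,saloff}, while adiabatic theorems \cite{bradford} treat changes that are slow relative to a mixing time. The diameter of an MDP does not bound the mixing times of its policies.

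Planning in periodic MDPs (PMDPs) goes back to \cite{riis}. Aniket and Chattopadhyay \cite{aniket22} introduce the learning problem and prove an $\tilde O(D_{aug}SN\sqrt{AT})$ bound for PUCRL2. In \cite{aniket23} they improve it to $\tilde O(D_{aug}S\sqrt{NAT})$ with PUCRLB. The first paper leaves open how $D_{aug}$ compares with $D$, and the second how it depends on $N$. The optimal algorithms for stationary MDPs \cite{boone,zamir} can be run on the augmented MDP, but their bounds involve its bias span, for which the same questions arise.

Our contributions are as follows.
\begin{itemize}
\item We find the worst-case $D_{aug}$ in terms of $N$, $D$ and the drift $v$, up to constants in the prefactor and the exponent. There are two thresholds, $D^{-3}$ and $D^{-2}$. Between them every state can still be reached in $4D$ expected steps, yet $D_{aug}$ can be exponentially large.
\item We prove a sharp bound on the bias span within a phase. It does not involve $N$, allows arbitrary rewards, and needs no mixing or reversibility assumption.
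\item We deduce the minimax regret in terms of the snapshots. Even for arbitrarily small positive drift, periodicity multiplies the stationary rate $\sqrt{DSAT}$ by $\sqrt{N\min\{S,D\}}$, rather than by $\sqrt N$.
\end{itemize}

\section{Problem Formulation}
A PMDP has transition kernels $p_t(\cdot|s,a)$ and rewards in $[0,1]$ with means $r_t(s,a)$. Their laws are $N$-periodic in $t\in\mathbb Z$, and $t\bmod N$ is the \emph{phase}. The augmented MDP (AMDP) is the stationary MDP with state $(s,t\bmod N)$. The diameter of a stationary MDP is the maximum, over ordered pairs of states, of the minimal expected travel time. We write $D_{aug}$ for the diameter of the AMDP, $pf$ for the mean of $f$ under $p$, and $\|\cdot\|$ for total variation distance.

Fix $\alpha\in(0,1/2]$. For an integer $D\ge1$, let $\mathcal C(S,A,N,D,v)$ consist of the PMDPs with at most $S$ states, at most $A$ actions and period $N$ such that, for all $t,s,a$:
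\begin{enumerate}
\item the stationary MDP with kernel $p_t$ has diameter at most $D$;
\item $\|p_{t+1}(\cdot|s,a)-p_t(\cdot|s,a)\|\le v$ (\emph{drift});
\item $p_t(s|s,a)\ge\alpha$ (\emph{laziness}).
\end{enumerate}
Some aperiodicity condition is unavoidable: two states that swap deterministically have $D=1$ and $v=0$, but $D_{aug}=\infty$ for $N=2$. The kernels in the experiment of \cite{aniket22} are lazy with $\alpha=0.2$.

Laziness makes the AMDP communicating, because a path of one snapshot can be followed at one move per period. Hence \cite{puterman} the optimal gain $\rho^*$ is constant, and some periodic $h$ satisfies
\begin{equation}\label{bell}
\rho^*+h_t(s)=\max_a\{r_t(s,a)+p_t(\cdot|s,a)h_{t+1}\}.
\end{equation}
Fix any such $h$, and define the \emph{span within a phase} by $H=\max_{t,x,y}[h_t(x)-h_t(y)]$. By \eqref{bell}, $\max h_t\le\max h_{t+1}+1-\rho^*$ and $\min h_{t+1}\le\min h_t+\rho^*$. Therefore
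\begin{equation}\label{lag}
h_t(x)-h_u(y)\le H+|t-u|\qquad\text{for all }t,u,x,y.
\end{equation}

The regret is $\Delta_T=T\rho^*-\E\sum_{t=1}^Tr_t(s_t,a_t)$. The minimax regret $\Delta_T^*$ is its infimum over learners, in the worst case over the class and the initial state. The learner knows $T$ and the parameters of the class. Throughout,
\[
M=\min\{S,D\},\qquad \kappa=D\sqrt{vM}.
\]
Positive constants $c,C$ depend only on $\alpha$ and may change from line to line. We also fix a sufficiently small $c_0$ and then a sufficiently large $C_0$, again depending only on $\alpha$.

\section{The proposed algorithm}
Algorithm~\ref{alg} turns a bound $\bar H\ge\max\{H,1\}$ into a regret bound. Its ingredients are known: doubling episodes \cite{jaksch}, span clipping \cite{fruit}, and a monotone variance bonus \cite{zhang}; see also \cite{zamir}. We apply them phase by phase. The new work lies in bounding $H$ and $D_{aug}$, and in the lower bounds.

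\subsection{Learning algorithm}
\begin{algorithm}[H]
\caption{Optimistic learning with clipping in each phase}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $S,A,N,T,\bar H$. Set $L=\log(10S^2ANT^2)$.
\FOR{each episode}
\STATE \textbf{1. Estimate.} For each state--phase--action triple $z$, let $n_z$ be the larger of $1$ and its number of visits. Let $\hat r_z,\hat p_z$ be the empirical reward and transition law (arbitrary if $z$ is unvisited).
\STATE \textbf{2. Plan.} Compute $Q_t$ for $t\le T$ by \eqref{plan}.
\STATE \textbf{3. Act.} Play $a_t\in\arg\max_aQ_t(s_t,a)$ until the visit count of the triple just used is one of $1,2,4,\dots$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Clipped backward induction}
Set $V_{T+1}=0$ and, with $z=(s,t\bmod N,a)$,
\begin{equation}\label{plan}
\begin{gathered}
b_z(V)=\min_{0<\lambda\le1/(2\bar H)}\Big\{\lambda\Var_{\hat p_z}(V)+\frac{2L}{\lambda n_z}\Big\},\qquad
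Q_t(s,a)=\hat r_z+\sqrt{L/n_z}+\hat p_zV_{t+1}+b_z(V_{t+1}),\\
V_t(s)=\min\Big\{\max_aQ_t(s,a),\ \bar H+\min_{s'}\max_aQ_t(s',a)\Big\}.
\end{gathered}
\end{equation}
This recursion is finite, so the convergence difficulty of extended value iteration reported in \cite{aniket22} does not arise.

\subsection{Analysis}
\begin{theorem}[Diameter]\label{t1}
Let $N\ge D\ge C_0$, and let $D^*_{aug}$ be the supremum of $D_{aug}$ over $\bigcup_{S,A}\mathcal C(S,A,N,D,v)$.
\begin{enumerate}
\item[(a)] If $0\le v\le c_0D^{-2}$, then $cND\,e^{c\sqrt{vD^3}}\le D^*_{aug}\le CND\,e^{C\sqrt{vD^3}}$.
\item[(b)] If $C_0D^{-2}\le v\le1$, then $e^{cND\sqrt v}\le D^*_{aug}\le e^{CND\sqrt v}$.
\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{a1}.\end{proof}

\begin{theorem}[Span]\label{t2}
Let $0\le v\le c_0D^{-2}$. Every PMDP in $\mathcal C(S,A,N,D,v)$ has $H\le CDMe^{C\kappa}$. If $S\ge C_0$ and $N\ge D\ge C_0$, one of them has $H\ge cDMe^{c\kappa}$.
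\end{theorem}
\begin{proof}Appendix~\ref{a2}.\end{proof}

\begin{theorem}[Regret]\label{t3}\leavevmode
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} has $\Delta_T\le C\big(L\sqrt{\bar HSANT}+\bar HS^2ANL^2\big)$ whenever $\bar H\ge\max\{H,1\}$.
\item[(b)] Let $0<v\le c_0D^{-2}$, $N\ge D\ge C_0$, $C_0\le S\le2^{D/16}$ and $A\ge5$. For all sufficiently large $T$,
\[
c\,e^{c\kappa}\sqrt{DM\,SANT}\ \le\ \Delta_T^*\ \le\ C\,e^{C\kappa}\sqrt{DM\,SANT}\,\log T.
\]
\item[(c)] Let $C_0D^{-2}\le v\le1$, $N\ge D\ge C_0$ and $S,A\ge ND$. Then $\Delta_T^*\ge T/4$ for all $T\le e^{cND\sqrt v}$.
\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{a3}.\end{proof}

\begin{remark}
The proof of the upper bound in Theorem~\ref{t2} needs only a bounded solution of \eqref{bell}, with suprema in place of maxima over time. It therefore also bounds the span of the optimal finite-horizon values of any time-varying MDP satisfying 1)--3). To see this, take $\rho^*=0$ and extend the model by constant kernels and zero rewards.
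\end{remark}

\section{Comparison and hard instances}
\subsection{Regret of PUCRL2 and PUCRLB in terms of $D$}
Suppose that $v\le D^{-3}$ and $S\ge D$. With the worst-case value $D_{aug}\asymp ND$, the guarantees of PUCRL2 and PUCRLB read $\tilde O(DSN^2\sqrt{AT})$ and $\tilde O(DSN^{3/2}\sqrt{AT})$. The optimal rate is $\tilde\Theta(D\sqrt{SANT})$.

Sampling a $1$-Lipschitz cycle of kernels at $N$ equally spaced points gives $v=1/N$. The worst case is then not monotone in $N$. It rises as $e^{\Theta(D\sqrt N)}$ until $N\approx D^2$, drops to $ND\,e^{\Theta(\sqrt{D^3/N})}$, and is $\Theta(ND)$ for $N\ge D^3$.

\subsection{The rotor}\label{rotor}
Our first instance is a discrete form of the phase locking of a noisy oscillator \cite{pikovsky}. Assume $v\le c_0D^{-2}$, $M\ge C_0$ and $N\ge D$. Put
\[
\ell=\lfloor M/3000\rfloor,\quad m=16\ell,\quad \lambda=\frac mN\Big\lceil\frac{32N}D\Big\rceil,\quad
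\theta=\frac{\sqrt{v\ell}}{8\lambda},\quad \xi=8\lambda\theta^2,\quad\Lambda=\theta\ell .
\]
Then $32m/D\le\lambda\le33m/D<1/5$, $\theta\le1$, $\xi\le c_0/D$ and $\Lambda\ge c\kappa$. If $\Lambda<4$, reset $\theta=\xi=\Lambda=0$. In either case $\Lambda\ge c\kappa-4$.

The rotor is a Markov chain $X_t$ on $\mathbb Z_m$. Let $y=X_t-\lambda t$, and let $d(y)$ be the distance from $y$ to the set of \emph{wells} $8\ell\mathbb Z$. The chain first jumps by $\pm\ell$ with respective probabilities
\[
\xi\,\big(d(y)-d(y\pm\ell)\big)_+/\ell ,
\]
and otherwise does not jump. It then independently advances by one with probability $\lambda$. It is $N$-periodic since $\lambda N\in m\mathbb Z$, and it moves with probability at most $1/4$. It commutes with the \emph{half-turn} $x\mapsto x+m/2$.

In each snapshot the chain simply circles $\mathbb Z_m$, as jumps are rare. In the rotating frame, however, the jumps hold it near one of two opposite wells.

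\subsection{The ladders}\label{ladder}
Assume $C_0D^{-2}\le v\le1$ and $N\ge D$. Put $w=\lceil v^{-1/2}\rceil$ and $k=\lfloor D/(200w)\rfloor$. Then $k\ge cD\sqrt v$, and both $k$ and $N/w$ are large when $C_0$ is.

The states are $s_0$, $\bot$, $\top$ and the pairs $(u,i)$ with $u\in\mathbb Z_N$ and $1\le i\le3wk$. We identify $(u,0)$ with $\bot$. Level $j\in\{0,\dots,k-1\}$ of ladder $u$ consists of the positions $3wj<i\le3w(j+1)$. Its lowest $w$ positions are \emph{gates}. The reward is $1$ at $\top$ and $0$ elsewhere. The transitions are as follows, with all remaining probability on self-loops.
\begin{itemize}
\item At $(u,i)$, one action leads to $\bot$ with probability $1/2$. Every other action leads to $(u,i-1)$ with probability $1/16$. At a gate, these other actions also jump to the highest position of the next level (to $\top$ from level $k-1$) with probability $\frac1{4w}(1-|t-u|/w)_+$. Here $|t-u|$ is the distance in $\mathbb Z_N$.
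\item At $\bot$ the agent chooses $u$ and moves to $(u,3w)$ with probability $1/2$. At $\top$ it chooses any state and moves there with probability $1/2$.
\item At $s_0$, with probability $1/2$, the first action leads to $\top$ and the others to $\bot$. A second version of the instance swaps these two destinations.
\end{itemize}
This instance is lazy, has drift at most $1/(4w^2)\le v$, and needs at most $ND$ states and actions.

\section{Conclusion}
For lazy PMDPs, the snapshot diameter controls the span and the regret polynomially when $v\lesssim1/(D^2\min\{S,D\})$. Beyond this point their worst case grows exponentially in $D\sqrt{v\min\{S,D\}}$. Once $v\gtrsim D^{-2}$, it can be exponential in the period itself. We have not matched the constants in the exponents or located the jump inside $c_0<vD^2<C_0$. Lower bounds for periods $N<D$ also remain to be found.

\appendices
\section{PROOF OF THEOREM 1}\label{a1}
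We first record two facts about slowly varying kernels. We then prove the two upper bounds and analyse the two instances. In all appendices, $K=4D$, $\beta=1-\alpha$, and $q_t$ is defined by $p_t=\alpha I+\beta q_t$. The kernels $q_t$ have drift at most $2v$ and diameter at most $D$.

\subsection{Slowly varying kernels}
\begin{lemma}\label{minor}
Let $p_0,\dots,p_n$ have drift at most $v$, and let $nv\le\epsilon<1$. There is a kernel $\tilde p$ with $p_t\ge(1-\epsilon)\tilde p$, and hence $\|p_t-\tilde p\|\le\epsilon$, for all $0\le t\le n$.
\end{lemma}
\begin{proof}
Entrywise, $\min_tp_t\ge p_0-\sum_{t<n}(p_t-p_{t+1})_+$. Each row of the minimum thus has mass at least $1-nv$. Normalize the rows.
\end{proof}

\begin{lemma}\label{hit}
Let $p$ have diameter at most $D$, and let $\pi$ minimize the expected hitting time $\sigma$ of $s^*$ under $p$. If $\pi$ is run for $K$ steps with kernels within $1/(2D)$ of $p$, then $\PP(\sigma<K)\ge1/2$. In a PMDP with $v\le1/(8D^2)$, from any state and time, some policy has $\PP(\sigma<K)\ge1/2$ and $\E\sigma\le K$.
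\end{lemma}
\begin{proof}
Let $\tau\in[0,D]$ be the minimal expected hitting time under $p$. Away from $s^*$ it decreases by $1$ in expectation under $p$, hence by at least $1/2$ under the perturbed kernels. Optional stopping gives $\E\min\{\sigma,K\}\le2D$, which implies the first claim. For the second, restart every $K$ steps with the current snapshot as $p$.
\end{proof}

\subsection{Upper bound for slow drift}
Fix a target state $s^*$ and a target phase. Let $n=\lfloor\min\{c_1K^2,\sqrt{K/v}\}\rfloor$ for a small constant $c_1\le1$. The ratio $n/K$ is large when $C_0$ is. An \emph{attempt} lets fewer than $N$ steps pass and then runs for $n$ steps. We number its times $0,\dots,n$, arranged so that time $n$ has the target phase.

Generate each step by a coin: with probability $\beta$ the step is \emph{active} and uses $q_t$, and otherwise the state is held. Let $J_t$ count the active steps before time $t$. Policies may use such auxiliary variables without lowering minimal hitting times, because the next state still has law $p_t(\cdot|s_t,a_t)$ given the past.

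For each $i$, Lemma~\ref{minor} gives a kernel $\tilde q_i$ such that
\[
q_t\ge(1-\epsilon)\tilde q_i\quad\text{whenever }|i-\beta t|\le2K,\qquad\epsilon=16Kv\le1/(2D).
\]
For $i$ in a block $[jK,(j+1)K)$, all the $\tilde q_i$ are within $\epsilon$ of $q_{\lfloor jK/\beta\rfloor}$. By Lemma~\ref{hit}, there are decision rules $\pi_i$ under which the chain $Y_{i+1}\sim\tilde q_i(\cdot|Y_i,\pi_i(Y_i))$ visits $s^*$ in each block with probability at least $1/2$.

Play $a_t=\pi_{J_t}(s_t)$. Let $\mathcal E_t$ be the event that $|J_u-\beta u|\le2K$ for all $u\le t$. Give each step an independent mark, good with probability $1-\epsilon$, that selects the component $\tilde q_i$ when it is available. We can take $Y$, the coins and the marks to be independent, with $s_t=Y_{J_t}$ whenever $\mathcal E_t$ holds and all $n$ marks are good.

For $n/2\le t\le n$ and $|i-\beta t|\le K$, we claim that
\begin{equation}\label{local}
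\PP(J_t=i,\ \mathcal E_t)\ge c\,n^{-1/2}e^{-CK^2/n}.
\end{equation}
Without $\mathcal E_t$, this is Stirling's formula. Given $J_t=i$, the process $(J_u-ui/t)/(t-u)$ is a martingale. Apply Kolmogorov's inequality to the first half of the interval, and by time reversal to the second half. This gives $\max_u|J_u-ui/t|\le K$, and hence $\mathcal E_t$, with conditional probability at least $1-Ct/K^2\ge1/2$. So \eqref{local} holds.

There are $r=\lfloor n/(2N)\rfloor+1$ times $t\in[n/2,n]$ with the target phase. For each, let $i(t)$ be the first visit of $Y$ to $s^*$ in the block containing $\beta t$, if there is one. Let $Z$ count those $t$ for which $i(t)$ exists, $J_t=i(t)$ and $\mathcal E_t$ holds. By \eqref{local}, $\E Z\ge c\,r\,n^{-1/2}e^{-CK^2/n}$.

Given $Y$ and the coins before $t$, the variable $J_{t+jN}$ takes any given value with probability at most $C/\sqrt{jN}$. The sum of these bounds over $1\le j<r$ is at most $C\sqrt n/N\le C$. Hence $\E Z^2\le C\,\E Z$, and $\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge c\,\E Z$.

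An attempt lasts at most $n+N\le3rN$ steps. From any start it succeeds with probability at least $(1-\epsilon)^n\PP(Z>0)$. Therefore
\[
D_{aug}\le CN\sqrt n\,e^{CK^2/n+2\epsilon n}\le CND\,e^{C\sqrt{vD^3}}.
\]

\subsection{Upper bound for fast drift}
Let $\tau\in[0,D]$ be the minimal expected hitting time of $s^*$ under $p_0$, and always use the policy that attains it. Put $w=\max\{1,\lfloor(8v)^{-1/2}\rfloor\}\le D$. For a step from $s\ne s^*$ to $s'$, write $X=\tau(s)-\tau(s')$. Under $p_0$ we have $\E X=1$.

Call $s$ \emph{long} if $\PP(X>w)\ge1/(4D)$ under $p_0$, and \emph{short} otherwise. At a short state, $\E[X;\,1/2\le X\le w]\ge1/4$ under $p_0$. Under $p_j$ with $0\le j<w$, this expectation is at least $1/4-jvw\ge1/8$. Consequently $\E[e^{8X};\,X\ge1/2]\ge1$ under these kernels.

Call a step \emph{regular} if it meets the following requirement. At a short state in a phase $j<w$, it has $X\ge1/2$. At a long state in phase $0$, it has $X>w$. In every other case it leaves the state unchanged.

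Two regular periods either reach $s^*$ or lower $\tau$ by at least $w/2$. Indeed, unless $s^*$ is reached, the first period makes $w$ moves from short states, or one of the two periods starts at a long state. Thus $R=2\lceil2D/w\rceil\le CD\sqrt v$ regular periods end at $s^*$.

Consider $e^{-8\tau(s_t)}\mathbf 1\{\text{all steps so far are regular}\}$. In the three cases, its conditional expectation after one step is at least $1$, $1/(4D)$ and $\alpha$ times its current value. So $R$ periods are all regular with probability at least $e^{-8D}(\alpha^N/(4D))^R$. Staying at $s^*$ until the target phase costs a further factor of at least $\alpha^N$. Repeating such attempts and using $N\ge D$,
\[
D_{aug}\le(R+2)N\,e^{8D}(4D\alpha^{-N})^{R+1}\le e^{CND\sqrt v}.
\]

\subsection{Analysis of the rotor}
We use the notation of Section~\ref{rotor}. The augmented rotor is irreducible, so it has unique periodic stationary laws $\mu_t$. They are invariant under the half-turn. The \emph{core} at time $t$ is $\{x:d(x-\lambda t)\le2\ell\}$. Let $F_t(x)=1$ if $x-\lambda t\in[-4\ell,4\ell)$ modulo $m$, and $F_t(x)=-1$ otherwise. Put
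\[
n_0=\lfloor\ell^2e^\Lambda/(400\lambda)\rfloor\ \ge\ cDMe^\Lambda .
\]

\begin{lemma}\label{rot}\leavevmode
\begin{enumerate}
\item[(i)] The drift is at most $v/2$. Expected hitting times in each snapshot are at most $D/4$, even if every step is followed by a half-turn with probability at most $2/n_0$.
\item[(ii)] $\min_x\mu_t(x)\le16e^{-\Lambda}/m$ and $\max_x\mu_t(x)\le C(1+\Lambda)/m$.
\item[(iii)] In stationarity, $X_t$ and $X_{t+1}$ are both in the core with probability at least $1/4$.
\item[(iv)] From any state in the core, $F_t(X_t)$ keeps its value for $n_0$ steps with probability at least $0.9$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each of the two jump probabilities changes by at most $2\xi\lambda/\ell\le v/4$ per step. In $\lceil D/16\rceil$ steps the mean number of advances is at least $2m$, so at least $m$ occur with probability at least $3/4$. A jump or half-turn occurs in this time with probability at most $D(2\xi+2/n_0)\le1/4$. So all positions are visited with probability at least $1/2$, which proves (i).

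Write $y_t=X_t-\lambda t$. While $d(y_t)<3\ell$, a jump away from the nearest well has probability zero, and the next step cannot change $F$.

If $\Lambda=0$, then $\mu_t$ is uniform, which gives (ii). At least $8\ell-4$ positions have $d\le2\ell-1$, which gives (iii). By Kolmogorov's inequality, $y_t$ moves by $\ell$ within $n_0$ steps with probability at most $n_0\lambda/\ell^2<0.1$, which gives (iv).

Now let $\Lambda\ge4$ and $f(y)=\cosh(\theta d(y))$. Jumps never increase $f$. When $d\ge\ell$, one of them has probability $\xi$ and divides $f$ by at least $\cosh\Lambda>10$. For a Bernoulli$(\lambda)$ variable $B$, we have $\E e^{\pm\theta(B-\lambda)}\le e^{\lambda\theta^2}=e^{\xi/8}$. Measuring distance from the well that is nearest before the advance shows that the advance multiplies $\E f$ by at most $e^{\xi/8}$. Since $f\le\cosh\Lambda$ when $d<\ell$, in all cases
\begin{equation}\label{lyap}
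\E[f(y_{t+1})\mid y_t]\le(1-\xi/2)f(y_t)+\xi\cosh\Lambda .
\end{equation}
In stationarity this gives $\E f(y_t)\le2\cosh\Lambda$. The complement of the core therefore has mass at most $2\cosh\Lambda/\cosh2\Lambda\le4e^{-\Lambda}$. It contains at least $m/4$ positions. This proves (iii) and the first half of (ii).

Also by \eqref{lyap}, $f(y_{t+j})+(n_0-j)\xi\cosh\Lambda$ is a nonnegative supermartingale for $j\le n_0$. From the core, $d$ thus reaches $3\ell$ within $n_0$ steps with probability at most
\[
\frac{\cosh2\Lambda+n_0\xi\cosh\Lambda}{\cosh3\Lambda}\le2e^{-\Lambda}+0.04\Lambda^2e^{-\Lambda}<0.1 .
\]
This is (iv).

Finally, generate the jumps by thinning independent alarms of probability $2\xi$. Given that exactly the last $j$ steps had no alarm, $X_t$ is the sum of a Binomial$(j,\lambda)$ variable and an independent one. The binomial is unimodal with largest atom at most $C/\sqrt{\lambda(j+1)}$. Hence it gives each residue modulo $m$ mass at most $1/m+C/\sqrt{\lambda(j+1)}$. Averaging over the geometric law of $j$ gives $\mu_t(x)\le1/m+C\sqrt{\xi/\lambda}\le C(1+\Lambda)/m$.
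\end{proof}

By Kac's formula, the mean return time to $(x,t\bmod N)$ is $N/\mu_t(x)$. It is at most $1+D_{aug}$, so (ii) gives $D_{aug}\ge Nme^\Lambda/16-1$. Taking $S=D$ proves the lower bound in Theorem~\ref{t1}(a).

\subsection{Analysis of the ladders}
We use the notation of Section~\ref{ladder}. In snapshot $t$, go to $\bot$ and use ladder $u=t\bmod N$. From its highest position, a level is left in at most $48w$ expected steps. It is left downwards with probability $(1+4/w)^{-w}\le1/5$. Counting $\bot$ as level $-1$, we reach $\top$ after at most $\frac53(k+1)$ expected changes of level. The snapshot diameter is thus at most $80w(k+1)+4\le D$.

Now consider an excursion from $\bot$ in the PMDP, under any policy. The gates of its ladder are open for only $2w-1$ consecutive steps per period. After a jump, the next gate is $2w$ steps away. Successive jumps are therefore at least $N-2w\ge N/2$ steps apart.

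Reaching $\top$ requires $k$ jumps, and hence more than $n=\lfloor kN/4\rfloor$ steps. The first $n$ steps contain at most $k$ jumps, each gaining fewer than $6w$ positions. To survive them, the excursion must make at most $9wk\le n/32$ downward moves. Every action causes a downward move or a fall to $\bot$ with probability at least $1/16$. By Chernoff's bound the excursion reaches $\top$ with probability at most $e^{-ckN}$. Hence, for every policy and starting phase,
\begin{equation}\label{trap}
\PP(\top\text{ is reached from }\bot\text{ within }T\text{ steps})\le Te^{-cND\sqrt v}.
\end{equation}
This gives the lower bound in Theorem~\ref{t1}(b).\hfill$\square$

\section{PROOF OF THEOREM 2}\label{a2}
An agent in a poor state can reach a good state quickly, but it arrives late. We bound the cost of this lag by making the lag fluctuate until it vanishes. Small lags are treated in Appendix~\ref{small} and large ones in Appendix~\ref{large}.

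\subsection{Reducing the span to a time lag}
For integers $k\ge0$, define
\[
\psi(k)=H+k-\max_{t,s}\,[h_t(s)-h_{t+k}(s)].
\]
Then $\psi(0)=H$, and $\psi\ge0$ by \eqref{lag}. By \eqref{bell}, $h_t(s_t)-t$ is a supermartingale under every policy.

Choose $t,x,y$ with $h_t(x)-h_t(y)=H$, and travel from $y$ to $x$ as in Lemma~\ref{hit}. Then $h_t(y)\ge\E[h_{t+\sigma}(x)-\sigma]$, so $H\le H+2\E\sigma-\E\psi(\sigma)$. Since $\E\sigma\le K$ and $\PP(\sigma<K)\ge1/2$,
\begin{equation}\label{close}
\min_{k\le K}\psi(k)\le4K .
\end{equation}
For the rest of the upper bound, set $\epsilon=4Kv+1/(128KM)$. As $c_0$ is small, $\epsilon K\le1/64$.

\subsection{Small lags: exchanging holding times}\label{small}
Let $W_{t+1}(s)=\max_aq_t(\cdot|s,a)h_{t+1}$. By \eqref{bell}, $h_t-\alpha h_{t+1}-\beta W_{t+1}$ takes values in $[-\rho^*,1-\rho^*]$. Iterating gives
\[
h_t(s)-\E W_{t+G}(s)\in\Big[\frac{-\rho^*}\beta,\frac{1-\rho^*}\beta\Big],\qquad\text{where }\PP(G=j)=\alpha^{j-1}\beta,\ j\ge1 .
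\]
Couple two copies $G,G'$ so that each of $(1,2)$ and $(2,1)$ has probability $\alpha\beta$, and $G=G'$ otherwise. This is a form of Mineka's coupling \cite{lindvall}. With $k'=k+G'-G$,
\[
h_t(s)-h_{t+k}(s)\le2+\E[W_{t+G}(s)-W_{t+G+k'}(s)].
\]
For $0\le j\le2K$, the kernels $q_{u-1}$ and $q_{u+j-1}$ are within $4Kv\le\epsilon$. Use the action attaining $W_u(s)$ in both, and couple the next states maximally. Together with \eqref{lag}, this gives $W_u(s)-W_{u+j}(s)\le H+j-(1-\epsilon)\psi(j)$. Since $\E k'=k$,
\begin{equation}\label{move1}
\psi(k)\ge(1-\epsilon)\,\E\psi(k')-2\qquad(0<k<2K).
\end{equation}

\subsection{Large lags: forgetting the clock}\label{large}
We use a theorem of O'Cinneide \cite{ocinneide}, which extends \cite{aldous}. The absorption time $\zeta$ of a continuous-time Markov chain with at most $S$ transient states dominates, in convex order, the Erlang law with $S$ phases and the same mean. In particular,
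\begin{equation}\label{erlang}
\E e^{-\lambda\zeta}\ge(1+\lambda\,\E\zeta/S)^{-S}\qquad(\lambda\ge0).
\end{equation}
The right side is convex in $\E\zeta$, so $\zeta$ may also have an atom at zero.

\begin{lemma}\label{forget}
For $0<k<2K$ there is a random integer $k'\ge0$ such that $\E(1+\lambda)^{-k'}\ge(1+\lambda k/S)^{-S}$ for all $\lambda\ge0$, and
\begin{equation}\label{move2}
\psi(k)\ge\E\big[(1-\epsilon)^{k+k'}\psi(k');\ k'\le2K\big]-2k .
\end{equation}
\end{lemma}
\begin{proof}
Let $(t,s)$ attain the maximum in $\psi(k)$. Put $u=t+k$ and $\bar h=\max h_u$. Let $\tilde p$ be given by Lemma~\ref{minor} for the times $t,\dots,t+4K$.

Start from $(s,t)$ and run for $k$ steps a policy attaining the maximum in \eqref{bell}, but with transitions $\tilde p$. Let $\nu$ be the final law and $o(y,a)$ the expected number of uses of $(y,a)$. Under the true transitions the final law is at least $(1-\epsilon)^k\nu$. Hence
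\begin{equation}\label{leader}
h_t(s)\le k+\bar h-(1-\epsilon)^k\,\nu(\bar h-h_u).
\end{equation}

Put $n(y)=\nu(y)+\sum_ao(y,a)$. Consider the stationary rule that, at $y$, stops with probability $\nu(y)/n(y)$ and plays $a$ with probability $o(y,a)/n(y)$. Let $Q$ be its substochastic matrix under $\tilde p$, on the support of $n$. Conservation of flow says $n=\delta_s+nQ$, so $\sum_j\delta_sQ^j\le n$. Every state in the support is reachable from $s$ under $Q$, and is therefore transient. Thus $Q^j\to0$ and $\sum_j\delta_sQ^j=n$.

It follows that the rule, started at $s$, stops at a state $Y\sim\nu$ after a number $k'$ of steps with $\E k'=\sum o(y,a)=k$. Give each step an independent exponential duration of mean one, and let $\zeta$ be the total. Then $\E e^{-\lambda\zeta}=\E(1+\lambda)^{-k'}$, and \eqref{erlang} gives the first claim.

Run the same rule in the true PMDP from $(s,u)$. Realize each of its first $2K$ steps as a $\tilde p$-step with probability $1-\epsilon$ and as a \emph{failure} otherwise. Stop when the rule does, after $2K$ steps, or after the first failure. The number $\sigma$ of steps has $\E\sigma\le k$. By \eqref{lag}, $g_j(y)=h_{u+j}(y)-\bar h+H+j$ is nonnegative. Optional stopping gives
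\begin{equation}\label{follower}
h_u(s)\ge\E[h_{u+\sigma}(s_{u+\sigma})-\sigma]\ge\bar h-H-2k+\E\big[(1-\epsilon)^{k'}g_{k'}(Y);\ k'\le2K\big].
\end{equation}
Both $\bar h-h_u(Y)$ and $g_{k'}(Y)$ are nonnegative, and their sum is at least $\psi(k')$. Subtracting \eqref{follower} from \eqref{leader} gives \eqref{move2}.
\end{proof}

\subsection{Completing the upper bound}
Let $0<k<2K$. If $k\le8M$, take $k'$ from \eqref{move1} and set $Z=1-\epsilon$. Otherwise $M=S$; take $k'$ from Lemma~\ref{forget} and set $Z=(1-\epsilon)^{k+k'}$. Define $\Psi=\psi+4/\epsilon$ on $[0,2K]$ and $\Psi=0$ beyond. Since $1-(1-\epsilon)^k\ge\epsilon k/2$, both \eqref{move1} and \eqref{move2} give
\begin{equation}\label{super}
\Psi(k)\ge\E[Z\,\Psi(k')].
\end{equation}

Put $b=\sqrt{32\epsilon M/\alpha}$, $\theta_k=b/\sqrt k$ and $\Phi(\theta)=\E[Ze^{-\theta(k'-k)}]$. We claim that $\Phi(\theta_k)\ge1$. For $k\le8M$,
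\[
\Phi(\theta_k)\ge(1-\epsilon)(1+\alpha\beta\theta_k^2)\ge(1-\epsilon)(1+2\epsilon)\ge1 .
\]
For $k>8S$, let $\lambda=\sqrt{32\epsilon S/k}$ and $x=\lambda k/S$. Then $32\epsilon\le\lambda\le\theta_k$ and $x\le1$. So $\theta=\log((1-\epsilon)(1+\lambda))$ lies in $(0,\theta_k]$. By Lemma~\ref{forget} and $\log(1+x)\le x-x^2/4$,
\[
\log\Phi(\theta)\ge2k\log(1-\epsilon)+k\log(1+\lambda)-S\log(1+x)\ge-4\epsilon k-16\epsilon S+8\epsilon k\ge0 .
\]
As $\Phi$ is convex and $\Phi(0)<1$, the claim follows.

Let $f(k)=e^{-2b\sqrt k}$. Concavity of the square root gives $f(k')\ge f(k)e^{-\theta_k(k'-k)}$, so $\E[Zf(k')]\ge f(k)$. With \eqref{super}, the function
\[
\chi(k)=\Psi(k)-H\big(f(k)-f(2K)\big)
\]
satisfies $\chi(k)\ge\E[Z\chi(k')]$ for $0<k<2K$. It is nonnegative at $0$ and for $k\ge2K$. Since $\E Z<1$, it cannot have a negative minimum. So $\chi\ge0$, and \eqref{close} yields
\[
H\big(f(K)-f(2K)\big)\le4K+4/\epsilon\le CDM .
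\]
Finally, $1/2\le b^2K\le C(1+\kappa^2)$, so $f(K)-f(2K)\ge ce^{-C\kappa}$. Hence $H\le CDMe^{C\kappa}$.

\subsection{The lower bound}\label{flip}
Follow each step of the rotor by a half-turn with probability $\delta=1/n_0$, and pay the reward $(1+F_t(x))/2$. By Lemma~\ref{rot}(i), this PMDP is in the class. With expectations taken for the rotor without half-turns, define
\[
h^0_t(x)=\frac12\sum_{j\ge0}(1-2\delta)^j\,\E[F_{t+j}(X_{t+j})\mid X_t=x],\qquad\Gamma_t(x)=\E[h^0_{t+1}(X_{t+1})\mid X_t=x].
\]
Both functions change sign under the half-turn, and
\begin{equation}\label{poisson}
h^0_t=F_t/2+(1-2\delta)\Gamma_t .
\end{equation}
So $h^0$ solves \eqref{bell} with $\rho^*=1/2$. By irreducibility it is the only solution up to a constant. On the core, Lemma~\ref{rot}(iv) gives
\begin{equation}\label{big}
F_t\,h^0_t\ge\frac{0.8-1.8(1-2\delta)^{n_0}}{4\delta}\ge\frac1{8\delta},\qquad\text{and hence}\qquad|\Gamma_t|\ge\frac1{10\delta}.
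\end{equation}
Therefore $H\ge n_0/4\ge cDMe^{c\kappa}$.\hfill$\square$

\section{PROOF OF THEOREM 3}\label{a3}
The first three subsections prove (a). With Theorem~\ref{t2}, this gives the upper bound in (b). The last two prove the lower bounds.

\subsection{Confidence bounds}
For $z=(s,t\bmod N,a)$, write $p=p_t(\cdot|s,a)$ and $r=r_t(s,a)$, and drop the subscript $z$. Call an episode \emph{good} if, for all $z$ and $s'$,
\begin{gather*}
|\hat r-r|\le\sqrt{L/n},\qquad|\hat p(s')-p(s')|\le\sqrt{2p(s')L/n}+L/n,\\
|(\hat p-p)h_{t+1}|\le\sqrt{2\Var_{\hat p}(h_{t+1})L/n}+3\bar HL/n .
\end{gather*}
These are the Hoeffding, Bernstein and empirical Bernstein \cite[Theorem~1]{audibert} inequalities. For a fixed sample size they fail with probabilities at most $2e^{-L}$, $2e^{-L}$ and $3e^{-L}$. They are trivial for unvisited triples. So all episodes are good with probability at least $1-1/T$.

Optimizing over $\lambda$ in \eqref{plan} gives
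\begin{equation}\label{bonus}
\sqrt{2\Var_{\hat p}(V)L/n}+3\bar HL/n\le b(V)\le\sqrt{8\Var_{\hat p}(V)L/n}+8\bar HL/n .
\end{equation}
In a good episode $\hat p\le2p+2L/n$. Centering $f$ at $pf$ and using Cauchy--Schwarz, every $f$ of span at most $2\bar H$ satisfies
\begin{equation}\label{transfer}
|(\hat p-p)f|\le\sqrt{2S\Var_p(f)L/n}+2\bar HSL/n,\qquad\Var_{\hat p}(f)\le2\Var_p(f)+8\bar H^2SL/n .
\end{equation}

\subsection{Good episodes}
The partial derivatives of $\hat pV+\lambda\Var_{\hat p}(V)$ are $\hat p(s')[1+2\lambda(V(s')-\hat pV)]$. They are nonnegative on the convex set of functions of span at most $\bar H$. So the map $V_{t+1}\mapsto V_t$ is monotone on this set. It also preserves the set and commutes with adding constants.

Let $h^\circ_t=h_t-t\rho^*$. In a good episode, by \eqref{bonus} and $H\le\bar H$, the map sends $h^\circ_{t+1}$ to a function at least $h^\circ_t$. Hence $m_t=\min(V_t-h^\circ_t)$ satisfies $m_t\ge m_{t+1}$. Put $U_t=V_t-h^\circ_t-m_t\in[0,2\bar H]$.

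From now on $p,r,n$ refer to the triple used at time $t$. Its gap is $\gamma_t=h^\circ_t(s_t)-r-ph^\circ_{t+1}\in[0,\bar H+1]$. Split $V_{t+1}$ into $h_{t+1}$, $U_{t+1}$ and a constant. Then \eqref{bonus} and \eqref{transfer} give $V_t(s_t)\le Q_t(s_t,a_t)\le r+pV_{t+1}+e_t$, where
\[
e_t=C\Big(\sqrt{(1+\Var_p(h_{t+1}))L/n}+\sqrt{S\Var_p(U_{t+1})L/n}+\bar HSL/n\Big).
\]
Using $m_t\ge m_{t+1}$, we obtain
\begin{equation}\label{step}
\gamma_t+U_t(s_t)\le e_t+pU_{t+1}.
\end{equation}

\subsection{Summing over episodes}
By the doubling rule, both the number of episodes and $\sum_t1/n$ are at most $J=CSANL$. Let $\sum'$ denote the sum over times in good episodes, and put $B=\E\sum'e_t$. Whether an episode is good is determined at its start.

If $f_t,f_{t+1}$ take values in $[0,2\bar H]$ and $f_t(s_t)\le x_t+pf_{t+1}$ with $x_t\ge0$, then
\[
\Var_p(f_{t+1})\le pf_{t+1}^2-f_t(s_t)^2+4\bar Hx_t .
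\]
By \eqref{bell}, this applies to $f_t=\max h_t-h_t$ with $x_t=1$. By \eqref{step}, it applies to $f_t=U_t$ with $x_t=e_t$. Telescoping, within each episode in the second case, gives
\[
\E\sum\Var_p(h_{t+1})\le C(\bar HT+\bar H^2),\qquad\E{\sum}'\Var_p(U_{t+1})\le C(\bar HB+\bar H^2J).
\]
By Cauchy--Schwarz,
\[
B\le C\Big(\sqrt{(\bar HT+\bar H^2)LJ}+\sqrt{SLJ(\bar HB+\bar H^2J)}+\bar HSLJ\Big).
\]
Solving gives $B\le C(\sqrt{\bar HTLJ}+\bar HSLJ)$. Telescoping \eqref{step} gives $\E\sum'\gamma_t\le B+2\bar HJ$, and the other episodes contribute at most $\bar H+1$. Finally, $\Delta_T\le\E\sum\gamma_t+H+N$ by \eqref{bell}, \eqref{lag} and periodicity. This proves (a).

\subsection{Lower bound for slow drift}
\emph{The instances.} Extend the chain of Appendix~\ref{flip} by a label in $\{0,1\}^b$, where $b$ is maximal with $2^bm\le S$. At each step, an independent coin of probability $1/8$ allows the label to be updated. Three actions respectively keep the label, shift in a $0$ and shift in a $1$. The other $A'=A-3\ge2$ actions, called \emph{trials}, redraw it uniformly.

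A \emph{context} is a triple of position, label and phase. There are $Z=2^bmN\ge SN/2$ contexts. In each, choose one \emph{special} trial uniformly and independently. The special trial has half-turn probability $\delta-\epsilon\operatorname{sign}\Gamma_t(x)$, and all other actions have $\delta$. Here
\[
\epsilon=c_2(1+\Lambda)^{-3/2}\sqrt{\delta A'Z/T}
\]
for a small constant $c_2$. For large $T$, we have $\epsilon\le\min\{\delta/2,v/4\}$. Each instance is then lazy, has drift at most $v$, and has snapshot diameter at most $8b+D/4\le D$.

Start from $X_1\sim\mu_1$. The law of the process $X_t\bmod m/2$ depends neither on the learner nor on the special trials. This process determines $|\Gamma_t(X_t)|$ and membership of the core.

\emph{Regret as a count of mistakes.} By \eqref{poisson}, the reward at time $t$ plus the conditional expected increment of $h^0_t(X_t)$ equals
\[
\tfrac12+2\epsilon\,|\Gamma_t(X_t)|\,\mathbf 1\{a_t\text{ is special}\}.
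\]
Always playing the special trial is therefore optimal. Let $W$ be the expected number of times in the core at which the learner plays another action. By \eqref{big}, the regret averaged over instances is at least
\begin{equation}\label{count}
\epsilon W/(5\delta)-O(1),
\end{equation}
where $O(1)$ stays bounded as $T\to\infty$.

\emph{Early visits are often mistakes.} Let $R=\lceil C_2(1+\Lambda)T/Z\rceil$ for a large constant $C_2$. Fix a context $z$ and the special trials of all other contexts. Observe the process until the end of the $R$-th visit to $z$, or until time $T$ if that comes first. Let $P_a$ be its law when $a$ is special at $z$, and $P_0$ its law when no trial is.

The chain rule gives $\sum_a\mathrm{KL}(P_0\|P_a)\le CR\epsilon^2/\delta$. By Pinsker's inequality, the average of $\|P_0-P_a\|$ over trials is at most $\eta=C\epsilon\sqrt{R/(A'\delta)}$. For $j\le R$, let $\pi_j$ be the probability, averaged over $a$, that the $j$-th visit occurs by time $T$. Under $P_0$ that probability is at most $\pi_j+\eta$. So the visit occurs and uses the special trial with probability at most $(\pi_j+\eta)/A'+\eta$. Writing $N_z$ for the number of visits to $z$ and summing,
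\begin{equation}\label{early}
W\ge\frac12\,\E\sum_{z\text{ in the core}}\min\{N_z,R\}-\frac32\eta RZ .
\end{equation}
Here $\eta RZ\le Cc_2T$ for large $T$.

\emph{Many visits are early.} Call time $t+1$ \emph{fresh} if $X_t$ and $X_{t+1}$ are in the core, $a_t$ is a trial, and the coin allows an update. By Lemma~\ref{rot}(iii), the expected number of fresh times is at least $\frac18\big((T-1)/4-W\big)$.

Draw a uniform candidate label at every step, whether or not it is used. The number of fresh visits to $z$ is at most the number $N'_z$ of times at which the phase, the candidate label and the position modulo $m/2$ all match $z$. The law of $N'_z$ depends neither on the learner nor on $\epsilon$. By the ergodic theorem and Lemma~\ref{rot}(ii), $N'_z/T$ converges to a limit of at most $C(1+\Lambda)/Z$. For large $C_2$, all the $N'_z$ are thus at most $R$ with probability $1-o(1)$. On that event, the sum in \eqref{early} is at least the number of fresh times. Hence
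\[
W\ge T/64-W/16-Cc_2T-o(T).
\]
For small $c_2$ and large $T$, this gives $W\ge T/100$. Now \eqref{count} yields
\[
\Delta_T^*\ge c(1+\Lambda)^{-3/2}\sqrt{n_0A'ZT}\ge c\,e^{\Lambda/4}\sqrt{DM\,SANT}.
\]
Since $\Lambda\ge c\kappa-4$, this proves (b).

\subsection{Lower bound for fast drift}
Start the ladders at $s_0$. In both versions $\rho^*=1$. The learner receives the same observations in both until it leaves $s_0$, so in one version it leaves for $\bot$ with probability at least $1/2$. By \eqref{trap}, with a smaller $c$, it then earns nothing during $T\le e^{cND\sqrt v}$ steps with probability at least $1/2$. Thus $\Delta_T^*\ge T/4$, which proves (c).\hfill$\square$

\end{document}
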